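# Equivalence of Linear Structural Equation Models Is ∀∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal graphs are equivalent when they describe the same observational distributions. For directed acyclic graphs, a simple graphical criterion decides equivalence. For linear Gaussian structural equation models with latent confounders, the question has been studied since the 1980s, and no general criterion is known. We determine its computational complexity: deciding equivalence is complete for ∀∃ℝ, the second level of the hierarchy of the theory of the reals. This holds both for equality of the models and for equality of their closures. Hardness persists when the graphs are acyclic, one of them is complete, and neither imposes an equality constraint. Deciding whether a single graph has any testable implication is therefore equally hard. Unless the polynomial hierarchy collapses, equivalence cannot be characterized by efficiently checkable separation statements or by short sequences of graph moves. We also show that comparing the equality constraints of two graphs by inclusion is NP-hard.

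## 1 Introduction

In the basic form of causal structure learning, a learner observes samples of a random vector and looks for the Directed Acyclic Graph (DAG) that generated them. Different graphs can describe the same distributions, so the learner can at best recover an *equivalence class*. For DAGs, these classes are well understood. Two DAGs are equivalent exactly when they have the same skeleton and v-structures [Verma and Pearl, 1990], and exactly when a short sequence of covered edge reversals turns one into the other [Chickering, 1995].

A linear Structural Equation Model (SEM) with latent confounders is described by a *mixed graph*, whose bidirected edges represent correlated errors. Such a model can impose polynomial equalities that are not conditional independences, and it can impose inequalities [Drton, 2018]. Recognizing equivalent models in this class is a long-standing problem, going back at least to [Stelzl, 1986]. To our knowledge, no hardness result for it was known.

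In this paper, we prove that the problem is ∀∃ℝ-complete. Hardness already holds for deciding whether a graph is *saturated*, that is, equivalent to the complete DAG. A saturated graph must fit every covariance matrix, so a reduction cannot choose the numbers that enter its equations. We handle this by simulating a homogeneous arithmetic circuit in such a way that the uncontrolled covariances affect only terms of lower degree.

Earlier results give partial rules or concern other model classes. In [Stelzl, 1986] and [Lee and Hershberger, 1990], the authors propose local replacement rules that generate equivalent models. In [Ali et al., 2009], Markov equivalence of maximal ancestral graphs is decided in polynomial time. The authors of [Nowzohour et al., 2017] give necessary conditions and sufficient conditions for acyclic graphs without *bows*, which are pairs joined by both a directed and a bidirected edge. In [van Ommen and Mooij, 2017], models are compared through their equality constraints, and [van Ommen, 2024] makes this comparison in randomized polynomial time for bow-free acyclic graphs. Characterizations also exist for cyclic models without confounding [Ghassami et al., 2020] and for non-Gaussian models [Dai et al., 2026].

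The closest work in technique is [Dörfler et al., 2024]. Its authors encode quadratic equations in missing bidirected edges to show that identifiability at a *given* covariance matrix is ∀ℝ-hard. Their equations are programmed through the entries of that matrix, whereas our input consists of graphs alone. Our arithmetic gadgets adapt the von Staudt constructions used in [Shor, 1991] and, for Gaussian conditional independence, in [Boege, 2022]. Surjectivity and density of images of general circuits are studied in [Bürgisser and Cucker, 2009].

Section 2 defines the decision problems, and Section 3 describes the reduction. Section 4 states the results, Section 5 gives small examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Problem Formulation

A mixed graph $G=(\mathcal V,\mathcal D,\mathcal B)$ has directed edges $\mathcal D$, bidirected edges $\mathcal B$, and no self-loops. It specifies the SEM
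$$X=\Lambda X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).$$
Here $\Lambda_{ij}=0$ unless $j\to i$, and $I-\Lambda$ is invertible. The matrix $\Omega$ is positive definite, and for $i\ne j$ we have $\Omega_{ij}=0$ unless $i\leftrightarrow j$. The *model* $\mathcal M(G)$ is the set of resulting covariance matrices
$$\Sigma=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}.$$

Let $\mathrm{PD}$ be the cone of positive definite matrices. A matrix $\Sigma\in\mathrm{PD}$ belongs to $\mathcal M(G)$ exactly when some admissible $\Lambda$ satisfies
$$\big[(I-\Lambda)\Sigma(I-\Lambda)^\top\big]_{ij}=0\quad\text{for all } i\ne j \text{ with } i\leftrightarrow j\notin\mathcal B. \tag{1}$$

Two graphs on the same vertices are *equivalent* if $\mathcal M(G)=\mathcal M(H)$. They are *equivalent up to closure* if their models have the same Euclidean closure in $\mathrm{PD}$. A graph is *saturated* if $\mathcal M(G)=\mathrm{PD}$, and *saturated up to closure* if $\mathcal M(G)$ is dense in $\mathrm{PD}$. A complete DAG is saturated. An *equality constraint* of $G$ is a nonzero polynomial that vanishes on $\mathcal M(G)$.

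The class ∀∃ℝ consists of the problems that reduce in polynomial time to deciding a sentence $\forall\eta\in\mathbb R^n\,\exists\xi\in\mathbb R^m:\psi(\eta,\xi)$, where $\psi$ is a Boolean combination of integer polynomial inequalities. It contains $\Pi_2^p$, and hence NP and coNP. By [Schaefer and Štefankovič, 2024], which builds on [D'Costa et al., 2021], it is ∀∃ℝ-complete to decide
$$\forall\eta\in[-1,1]^n\ \ \exists\xi\in[-1,1]^m:\quad f(\eta,\xi)\le 0, \tag{2}$$
where $f$ is an integer polynomial whose degree is bounded by an absolute constant. The variants over $[0,1]$ or with $f=0$ reduce to (2) by an affine substitution and squaring.

**Remark 1.** Two graphs are equivalent up to closure exactly when their Gaussian likelihoods have the same supremum for every positive definite sample covariance. This is the notion that matters for likelihood-based structure learning.

## 3 Reduction Strategy

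The reduction has three components: (i) graphs whose models are described by inner products, (ii) a homogeneous polynomial that encodes (2), and (iii) a simulation of that polynomial by inner products.

### 3.1 Vector Systems

A *vector system* has an ordered set $K$ of *base nodes* and a set of *leaves*. Each leaf $i$ has a *support* $S_i\subseteq K$ and may be *pinned* at some elements of $S_i$. Some pairs of distinct leaves are *linked*. The unknowns are vectors $u_i\in\mathbb R^K$ that vanish outside $S_i$. Given real *data* $(\theta,\beta,c)$, the equations are
$$\langle u_i,u_j\rangle=c_{ij}\qquad\text{if $i$ and $j$ are linked}, \tag{3}$$
$$u_i[l]+\sum_{k>l}\theta_{kl}\,u_i[k]=\beta_{il}\qquad\text{if $i$ is pinned at $l$}. \tag{4}$$

The *graph of the system* has the base nodes and leaves as its vertices. Its edges are:

- $l\to k$ for all base nodes $l<k$;
- $k\to i$ for every base node $k$ and leaf $i$, unless $i$ is pinned at $k$;
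- $k\leftrightarrow i$ for every $k\in S_i$;
- $i\leftrightarrow j$ for every pair of leaves that is not linked.

This graph is acyclic. Lemma 2 in Appendix A shows that its model consists of the covariance matrices whose data make the system solvable, and that all data occur.

### 3.2 Homogeneous Encoding

Fix an even constant $d\ge\max\{4,\deg f\}$. We use variables $Y\in\mathbb R^n$ and
$$x=(x_0,\eta,\eta',\xi,\xi',s)\in\mathbb R^{2n+2m+2}.$$
Let $\Phi$ consist of the following homogeneous polynomials, for $p\le n$ and $j\le m$:
$$\eta_p^2+\eta_p'^2-x_0^2,\qquad \xi_j^2+\xi_j'^2-x_0^2,$$
$$\eta_p(x_0^2+Y_p^2)-x_0(x_0^2-Y_p^2),\qquad x_0^d f(\eta/x_0,\xi/x_0)+s^d.$$
With $N=\|x\|^2$, define
$$P=\sum_{\phi\in\Phi}N^{d-\deg\phi}\phi^2,\qquad h=(2N)^{2^\kappa}P-N^{2^\kappa+d}. \tag{5}$$
The positive integer $\kappa$ is polynomial in the size of $f$ and is chosen in Lemma 3. The polynomial $h(x,Y)$ is homogeneous, and we denote its degree by $D$.

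A *homogeneous circuit* is a straight-line program over $+,-,\times$ without constants. Its inputs have degree one, degrees add under multiplication, and only terms of equal degree are added or subtracted. The polynomial $h$ has a homogeneous circuit of polynomial size: integer coefficients are produced by doubling and adding, and the large powers by repeated squaring.

### 3.3 The Construction

We take the base nodes
$$0<1<2<q_1<\dots<q_n<3.$$
We identify each leaf with its vector and write $e_k$ for the standard basis vectors. Some coordinates are designated as *ports*. In this subsection, we describe the equations when all ports equal one. The leaves are of five kinds.

| Kind | Side | Vector | Ports |
|---|---|---|---|
| register of type $k\in\{1,2,3\}$ with value $z$ | right | $e_k-ze_0$ | $k$ |
| multiplier $w$ | right | $e_2+w[0]e_0+w[1]e_1$ | $2$ |
| the single leaf $\sigma$ | right | $e_1+e_2+e_3$ | $1,2,3$ |
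| point $v$ | left | $e_0+\sum_{k\ne0}v[k]e_k$ | $0$ |
| the single leaf $\tau$ | left | $e_0+e_1$ | $0,1$ |

We write $\doteq$ for equality up to an added linear combination of the data $c_{ij}$. Linking a point $v$ to a register of type $k$ and value $z$ gives $v[k]\doteq z$. We use three operations.

**Addition.** Take one register, or two registers of distinct types, and choose a further type $k$. Create a point whose support consists of $0$, the types of the arguments, and $k$. Link it to the arguments, to $\sigma$, and to a new register of type $k$. The new value is $\doteq-z$ for one argument and $\doteq-z-z'$ for two.

Any two vertices of a triangle, equal or not, are joined by walks of length two and of length three. Repeating the one-argument operation therefore copies a value to any type with either sign. This gives sums and differences of arbitrary registers.

**Multiplication.** Take a register of type 2 with value $z$ and a register of type 1 with value $z'$. Create a multiplier $w$, a point $v$ with support $\{0,2\}$, a point $v'$ with support $\{0,1,2\}$, and a register of type 2 with value $z''$. Add the following links.

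| Link | Consequence |
|---|---|
| $v$ and the register of $z$ | $v[2]\doteq z$ |
| $v$ and $w$ | $w[0]\doteq-z$ |
| $\tau$ and $w$ | $w[1]\doteq z$ |
| $v'$ and the register of $z'$ | $v'[1]\doteq z'$ |
| $v'$ and $w$ | $v'[2]\doteq z-w[1]v'[1]$ |
| $v'$ and the new register | $z''\doteq v'[2]$ |

Subtracting $z''$ from $z$ gives a register with value
$$(z+\epsilon_1)(z'+\epsilon_2)+\epsilon_3, \tag{6}$$
where $\epsilon_1,\epsilon_2,\epsilon_3$ are linear combinations of the $c_{ij}$.

**Scaling.** For $p\le n$, create a point $v_p$ with support $\{0,2,q_p,3\}$, pinned at $2$ and $q_p$. No other support contains $q_p$. Eliminating $v_p[q_p]$ from the two equations (4) gives
$$v_p[2]=y_p\,v_p[3]+\gamma_p, \tag{7}$$
where
$$y_p=\theta_{q_p2}\theta_{3q_p}-\theta_{32},\qquad \gamma_p=\beta_{v_p2}-\theta_{q_p2}\beta_{v_pq_p}.$$
Every pair $(y,\gamma)\in\mathbb R^{2n}$ arises from some data. Link $v_p$ to the register of $x_0$, which has type 3, and to a new register of type 2. The new value is $y_px_0$ plus a term that does not depend on $x$.

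Two more devices control the ports. An *anchor* on a coordinate $u[k]$ is a new leaf $o$ with support $\{k\}$ that is linked to $u$. It adds the equation $o[k]u[k]=c_{ou}$. A *pinned anchor* is also pinned at $k$, so that $o[k]=\beta_{ok}$. A *free anchor* is not pinned.

The *calibrator* has six leaves. For $k=2,3$, the leaves $g_k$ and $g_k'$ have support $\{1,k\}$. The leaf $\nu$ has support $\{1,2,3\}$, and $\mu$ has support $\{2,3\}$. Its eight links form the paths
$$\sigma-g_2-g_2'-\nu,\qquad \sigma-g_3-g_3'-\nu,\qquad \nu-\mu-\sigma.$$
It has free anchors on $g_k[1]$, $g_k'[1]$, $\nu[1]$, and $\mu[2]$.

> **Algorithm 1: From a sentence to two graphs**
>
> **Input:** a sentence of the form (2).
>
> 1. Build a homogeneous circuit for $h$.
> 2. Create $\sigma$, $\tau$, and a register of type 3 for each coordinate of $x$.
> 3. For each $p\le n$, apply scaling to obtain a register for $Y_p$.
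> 4. Simulate the circuit by additions and multiplications.
> 5. Link the last register to a new point with support $\{0\}$. Call this the *output link*, and call the system built so far the *core*.
> 6. Let $G_{\rm cl}$ be the graph of the core with a pinned anchor on every port.
> 7. Let $G_{\rm ex}$ be the graph of the core with the calibrator, a free anchor on every port, and a free anchor on coordinate $0$ of the register of $x_0$.

**Remark 2.** The two graphs serve the two notions of saturation. Pinned anchors make the ports continuous functions of the covariance matrix, which gives an open set of infeasible matrices when (2) is false. However, they can force a port to vanish on a null set. Free anchors avoid this, but they allow the slopes $y_p$ to be rescaled. The calibrator removes that freedom.

## 4 Theoretical Analysis

Our main result classifies both notions of equivalence.

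**Theorem 1.** *Each of the following problems for mixed graphs is ∀∃ℝ-complete under polynomial-time many-one reductions:*

1. *deciding whether two graphs are equivalent;*
2. *deciding whether two graphs are equivalent up to closure;*
3. *deciding whether a graph is saturated;*
4. *deciding whether a graph is saturated up to closure.*

*Hardness holds for acyclic graphs that have no equality constraints.*

*Proof.* The proof is given in Appendix A. ∎

The theorem rules out the two usual kinds of graphical criterion. A *characterization by moves* is a polynomial-time relation between graphs on the same vertices such that two graphs are equivalent exactly when a chain of polynomial length connects them. Covered edge reversals are an example for DAGs. A *characterization by statements* is a polynomial-time predicate $Q(G,a)$ such that $G$ and $H$ are equivalent exactly when $Q(G,a)=Q(H,a)$ for all strings $a$ of a given polynomial length. Comparing all d-separations, or all trek separations [Sullivant et al., 2010], has this form.

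**Corollary 1.** *Unless the polynomial hierarchy collapses, neither notion of equivalence has a characterization by moves or by statements, even for acyclic graphs.*

*Proof.* A characterization by moves puts the problem in NP, and one by statements puts it in coNP. By Theorem 1, either gives $\Pi_2^p\subseteq\Sigma_2^p$. ∎

The hardness in Theorem 1 does not come from equality constraints. The next result shows that these are also hard to compare.

**Theorem 2.** *Given acyclic mixed graphs $G$ and $H$, it is NP-hard to decide whether every equality constraint of $G$ is an equality constraint of $H$. This holds even if $H$ is bow-free and each graph has only four vertices with children.*

*Proof.* The proof is given in Appendix B. ∎

Thus, the inclusion test of [van Ommen, 2024] for bow-free graphs has no efficient extension to all acyclic graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

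## 5 Illustrative Analysis

Three small vector systems without pins show the possible outcomes. In each, $-c_{ij}$ is the partial covariance of leaves $i$ and $j$ given the base nodes, and all supports are full.

**An inequality constraint.** Take one base node and three pairwise linked leaves. The equations $u_iu_j=c_{ij}$ imply $c_{12}c_{13}c_{23}\ge0$, so the graph is not saturated up to closure. This inequality appears in [van Ommen and Mooij, 2017].

**A dense proper model.** Take one base node and four leaves linked in a path. The system is solvable whenever $c_{23}\ne0$, but not when $(c_{12},c_{23},c_{34})=(1,0,1)$. The graph is saturated only up to closure.

**A saturated model.** Take two base nodes and three pairwise linked leaves. For all data, the vectors $(1,0)$, $(c_{12},1)$, and $(c_{13},\,c_{23}-c_{12}c_{13})$ form a solution. The graph is saturated although its leaves are pairwise nonadjacent.

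## 6 Conclusion

We showed that equivalence and saturation of linear Gaussian SEMs are ∀∃ℝ-complete, both exactly and up to closure. The characterizations available for DAGs therefore cannot extend to mixed graphs unless the polynomial hierarchy collapses. Our graphs have many bows and a dense bidirected part, so the results leave room for criteria on restricted classes, such as graphs of bounded degree. Theorem 2 concerns inclusion between sets of equality constraints. We do not determine the complexity of deciding whether two such sets are equal.

## Appendix A: Proof of Theorem 1

### A.1 Notations

For $y\in\mathbb R^n$, let $P_y(x)=P(x,x_0y)$ and $h_y(x)=h(x,x_0y)$. Both are homogeneous in $x$. Since $Y$ enters only through squares, $h_{-y}=h_y$.

We replace the pin equations of the core by (7), so that its data are $(y,\gamma,c)$. We write $c_{\rm out}$ for the datum of the output link and $c'$ for the data of the other core links. The vector of port values is $\pi$. A solution of the core is *nontrivial* if coordinate $0$ of the register of $x_0$ is nonzero.

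### A.2 Auxiliary Results

**Lemma 1** ([Basu et al., 2006], Theorem 14.16). *Let $E\subseteq\mathbb R$ be defined by a prenex formula with two quantifier blocks and $r$ variables. Suppose that its polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $L$ bits. Then $E$ has a quantifier-free description by integer polynomials whose coefficients have at most $L\Delta^{O(r^2)}$ bits.*

Each boundary point of $E$ is a root of a nonzero polynomial in this description. By Cauchy's root bound, each nonzero boundary point has absolute value at least $2^{-L\Delta^{O(r^2)}}$.

**Lemma 2.** *Let $G$ be the graph of a vector system. There is a continuous, open, and surjective map from $\mathrm{PD}$ to the space of data such that $\Sigma\in\mathcal M(G)$ exactly when the system is solvable for the data of $\Sigma$.*

*Proof.* Regard the variables as linearly independent vectors with Gram matrix $\Sigma$. Apply Gram–Schmidt to the base variables to obtain orthonormal vectors
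$$E_k=\sum_{l\le k}T_{kl}X_l,\qquad T_{kk}>0.$$
For each leaf, write $X_i=\sum_{l\in K}B_{il}X_l+R_i$, where $R_i$ is orthogonal to the base variables. Define
$$\theta_{kl}=T_{kl}/T_{ll}\quad(k>l),\qquad \beta_{il}=B_{il}/T_{ll},\qquad c_{ij}=-\langle R_i,R_j\rangle.$$

By (1), we must choose $\Lambda$ so that the residuals $\varepsilon=(I-\Lambda)X$ are orthogonal at every pair without a bidirected edge. For pairs of base nodes, this holds exactly when $\varepsilon_k=E_k/T_{kk}$ for all $k\in K$. For a leaf, write
$$\varepsilon_i=R_i+\sum_k u_i[k]E_k,\qquad\text{so that}\qquad B_{il}-\Lambda_{il}=\sum_{k\ge l}u_i[k]T_{kl}.$$
This is a bijection between the row $(\Lambda_{il})_{l\in K}$ and the vector $u_i$. Under it:

- $\Lambda_{il}=0$ is equation (4);
- $\varepsilon_i\perp\varepsilon_k$ is the condition $u_i[k]=0$;
- $\varepsilon_i\perp\varepsilon_j$ for two leaves is equation (3).

This proves the membership claim.

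Next, consider the positive numbers $T_{kk}$, the real numbers $\theta_{kl}$ and $\beta_{il}$ for all indices, and the positive definite Gram matrix of the $R_i$. These vary independently and form global coordinates on $\mathrm{PD}$. Up to signs, the data map projects onto some of these coordinates, so it is continuous and open. It is surjective because any off-diagonal entries extend to a positive definite matrix with a large diagonal. ∎

**Lemma 3.** *One can choose $\kappa$, polynomial in the size of $f$, so that the following hold.*

*(a) For every $y$, the polynomial $h_y$ is positive at some point with $x_0>0$.*

*(b) If (2) is true, then for every $y$ it is also negative at some point with $x_0>0$.*

*(c) If (2) is false, then there is $y^*$ such that $h_{y^*}(x)>0$ for all $x\ne0$.*

*Proof.* By (5),
$$h_y=N^{2^\kappa}\big(2^{2^\kappa}P_y-N^d\big).$$
At the point with $s=1$ and all other coordinates zero, $P_y=N=1$. Hence $h_y>0$ there, and (a) follows by continuity.

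Suppose that $P_y(x)=0$ and $x\ne0$. Then all members of $\Phi$ vanish. If $x_0=0$, the quadratic members give $\eta=\eta'=0$ and $\xi=\xi'=0$, and the last member gives $s=0$. This is impossible, so we may rescale to $x_0=1$. The equations then imply
$$\eta_p=\frac{1-y_p^2}{1+y_p^2}\ \ (p\le n),\qquad \xi\in[-1,1]^m,\qquad f(\eta,\xi)\le0. \tag{8}$$
Conversely, each solution of (8) extends to a zero of $P_y$ with $x_0=1$. At such a zero, $h_y<0$. This proves (b).

If (2) is false, the set of $\eta\in[-1,1]^n$ with $\min_{\xi\in[-1,1]^m} f(\eta,\xi)>0$ is nonempty and relatively open. It therefore meets $(-1,1]^n$, which is the range of the first formula in (8). Thus, some $P_y$ has no zero except the origin, and
$$\epsilon^*=\sup_y\min_{\|x\|=1}P_y(x)\in(0,1].$$
The number $\epsilon^*$ is the boundary point of
$$\{\epsilon:\ \exists y\,\forall x\ (N=1\Rightarrow P_y(x)>\epsilon)\}.$$
This formula has polynomial size and bounded degree. By Lemma 1, $\epsilon^*>2^{-2^\kappa}$ when $\kappa$ is a sufficiently large fixed polynomial in the size of $f$. Hence some $y^*$ satisfies $2^{2^\kappa}P_{y^*}>1$ on the unit sphere, which proves (c). ∎

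**Lemma 4.** *Fix nonzero port values $\pi$. Rescaling the coordinates by nonzero factors turns the core into the core with unit ports and data*
$$\hat c_{ij}=\frac{c_{ij}}{t_it_j},\qquad \hat y=\frac{\sigma[2]}{\sigma[3]}\,y,\qquad \hat\gamma_p=\frac{\sigma[2]}{t_{v_p}}\,\gamma_p,$$
*where each $t_i$ is a product of integer powers of the port values.*

*Proof.* Set $\delta_k=\sigma[k]$ for $k=1,2,3$, and $\delta_0=\sigma[1]\tau[1]/\tau[0]$. Multiply coordinate $k$ of every left vector by $\delta_k$, and divide coordinate $k$ of every right vector by $\delta_k$. Every core link joins the two sides, so its inner product is unchanged.

All ports of $\sigma$ now equal one, and the two ports of $\tau$ are equal. Every other leaf has a single port. Let $t_i$ be the resulting port value of leaf $i$, and divide that leaf by $t_i$. Substituting in (3) and (7) gives the stated data. ∎

**Lemma 5.** *With unit ports, the solutions of the core correspond bijectively to the vectors $x$ of input values that satisfy*
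$$h_y(x)+\rho(x)=-c_{\rm out}. \tag{9}$$
*Here $\rho$ has degree less than $D$. Its coefficients are polynomials in $(y,\gamma,c')$ that vanish when $\gamma=0$ and $c'=0$.*

*Proof.* Process the equations of each operation in the order given in Section 3.3, placing (7) between the two links of $v_p$. Each equation other than the output link determines one new coordinate, which appears with coefficient $\pm1$. All coordinates are thus polynomials in $x$ and $(y,\gamma,c')$.

Consider a circuit gate of degree $a\ge1$. We claim that its register holds the value of the gate at $(x,x_0y)$, plus an error of degree less than $a$ in $x$ that vanishes when $\gamma=0$ and $c'=0$. The claim is immediate for the inputs $x$, and it follows from (7) for the inputs $Y_p$. Addition and subtraction preserve it, because their arguments have equal degree. Multiplication preserves it by (6), because both arguments have positive degree.

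Finally, the output link states that the value of the last register is $-c_{\rm out}$. ∎

**Lemma 6.** *The core has the following properties.*

*(a) If (2) is true, it has a nontrivial solution for all nonzero port values and all data.*

*(b) Let $(\pi,y,\gamma,c')$ range over a compact set on which all ports are positive. Then it has a nontrivial solution whenever $c_{\rm out}$ is below a constant that depends only on this set.*

*(c) If (2) is false, there is a nonempty open set of tuples $(\pi,y,\gamma,c)$, with positive ports, for which it has no solution.*

*(d) If (2) is false, then for $y=y^*$, $\gamma=0$, and $c=0$, it has no nontrivial solution with nonzero ports and $\sigma[2]^2=\sigma[3]^2$.*

*Proof.* Apply Lemma 4, and let $F(x)$ be the left side of (9) for the normalized data. Its homogeneous part of degree $D$ is $h_{\hat y}$. Therefore, $F(\lambda x)\to\pm\infty$ as $\lambda\to+\infty$ whenever $\pm h_{\hat y}(x)>0$.

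(a) By Lemma 3(a) and (b), $F$ is unbounded above and below on the connected set $\{x_0>0\}$. It takes every real value there.

(b) Fix a point $x^\circ$ with $x_0^\circ>0$. By Lemma 3(a), $F$ takes every value above $F(x^\circ)$ on $\{x_0>0\}$. On the compact set, $F(x^\circ)$ is bounded, and the $t_i$ are positive and bounded. Hence $-\hat c_{\rm out}>F(x^\circ)$ for all sufficiently negative $c_{\rm out}$.

(c) Take a small compact neighborhood of $(\pi,y,\gamma,c')=(\mathbf 1,y^*,0,0)$. By Lemma 3(c) and compactness of the unit sphere, there are $a,C>0$ such that
$$F(x)\ge a\|x\|^D-C\big(1+\|x\|^{D-1}\big)$$
for all $x$, throughout this neighborhood. Thus, $F$ has a uniform lower bound. There is no solution on the interior of the neighborhood once $c_{\rm out}$ exceeds a constant.

(d) The normalized data are $\hat y=\pm y^*$, $\hat\gamma=0$, and $\hat c=0$. Equation (9) becomes $h_{y^*}(x)=0$, which forces $x=0$. ∎

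**Lemma 7.** *Call a solution of the eight calibrator links proper if the ports of $\sigma$ and the six anchored coordinates are nonzero.*

*(a) If all eight data are zero, every proper solution satisfies $\sigma[2]^2=\sigma[3]^2$.*

*(b) A proper solution exists for all data. For data near zero, there is one with $\sigma=e_1+e_2+\alpha e_3$ and $\alpha\in[1/2,2]$.*

*Proof.* (a) Write $\sigma\propto e_1+\alpha_2e_2+\alpha_3e_3$, where $\propto$ denotes equality up to a nonzero factor. The first seven links give
$$g_k\propto e_1-\frac{e_k}{\alpha_k},\qquad g_k'\propto e_1+\alpha_ke_k,\qquad \nu\propto e_1-\frac{e_2}{\alpha_2}-\frac{e_3}{\alpha_3},\qquad \mu\propto e_2-\frac{\alpha_3}{\alpha_2}e_3.$$
The last link, $\langle\mu,\sigma\rangle=0$, gives $\alpha_2^2=\alpha_3^2$.

(b) Set the six anchored coordinates to one, and let $\sigma=e_1+e_2+\alpha e_3$ with $\alpha\in[1/2,2]$. For small data, the first seven links successively determine the other seven coordinates. All divisors stay away from zero, so these coordinates are continuous in $\alpha$ and the data.

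At zero data, $\langle\mu,\sigma\rangle=1-\alpha^2$, which has opposite signs at the two endpoints. For small data, the intermediate value theorem therefore gives an $\alpha$ that satisfies the last link. Multiplying $\sigma$ and the six leaves by $\lambda$ multiplies all eight inner products by $\lambda^2$, so arbitrary data are attained as well. ∎

### A.3 Proof

**Membership.** The statement $\Sigma\in\mathcal M(G)$ has an existential formula of polynomial size. The formula asserts (1), the existence of an inverse of $I-\Lambda$, and the existence of a Cholesky factor of $\Sigma$ with positive diagonal. Hence
$$\forall\Sigma\ \big(\Sigma\in\mathcal M(G)\Rightarrow\Sigma\in\mathcal M(H)\big)$$
has a prenex form of type ∀∃. So does
$$\forall\Sigma\ \forall\epsilon>0\ \big(\Sigma\in\mathcal M(G)\Rightarrow\exists\Sigma'\in\mathcal M(H):\|\Sigma-\Sigma'\|^2<\epsilon\big),$$
which expresses inclusion of the closures. A conjunction of two ∀∃ sentences is again of that type. Thus, problems 1 and 2 are in ∀∃ℝ. Problems 3 and 4 are the special cases in which $H$ is a complete DAG, so it remains to prove that these two are hard.

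Algorithm 1 runs in polynomial time and produces acyclic graphs. We show that the truth of (2) is equivalent both to $G_{\rm cl}$ being saturated up to closure and to $G_{\rm ex}$ being saturated.

**Saturation up to closure.** Consider a pinned anchor $o$ on a port $u[k]$. If $\beta_{ok}\ne0$, its equations amount to $u[k]=c_{ou}/\beta_{ok}$.

Suppose that (2) is true. Whenever all anchor data are nonzero, the prescribed ports are nonzero, and Lemma 6(a) gives a solution. Such data form a dense set. The map of Lemma 2 is open, so the preimage of this set is dense in $\mathrm{PD}$.

Suppose that (2) is false. Where all $\beta_{ok}$ are nonzero, the map from the data to $(\pi,y,\gamma,c)$ is continuous and surjective. The set in Lemma 6(c) therefore pulls back to a nonempty open set of unsolvable data. By Lemma 2, $\mathcal M(G_{\rm cl})$ misses a nonempty open subset of $\mathrm{PD}$.

**Exact saturation.** Suppose that (2) is true, and take arbitrary data. Choose a proper solution of the calibrator by Lemma 7(b). This fixes the ports of $\sigma$, the only leaf that the calibrator shares with the core. Set all other ports to one, and choose a nontrivial solution of the core by Lemma 6(a). Every anchored coordinate is now nonzero, so each free anchor can be solved by division. By Lemma 2, $\mathcal M(G_{\rm ex})=\mathrm{PD}$.

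Suppose that (2) is false. Choose data with $y=y^*$ and $\gamma=0$. Assign one to every anchor link and zero to every other link. In any solution, all anchored coordinates are nonzero. Thus, the core solution is nontrivial and has nonzero ports, and Lemma 7(a) gives $\sigma[2]^2=\sigma[3]^2$. This contradicts Lemma 6(d). By Lemma 2, $G_{\rm ex}$ is not saturated.

**Absence of equality constraints.** Let $(y,\gamma,c')$ range over a bounded open set. For $G_{\rm cl}$, take the anchor data near one. For $G_{\rm ex}$, take the calibrator data near zero, choose $\sigma$ as in Lemma 7(b), and set the other ports to one. In both cases, the ports lie in a compact set of positive values. By Lemma 6(b), the system is solvable for all sufficiently negative $c_{\rm out}$. Each model therefore contains a nonempty open set, and no nonzero polynomial vanishes on it. ∎

## Appendix B: Proof of Theorem 2

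We reduce from Partition, which is NP-complete [Karp, 1972]. Given positive integers $a_1,\dots,a_m$, it asks whether $\sum_j a_jx_j=0$ for some signs $x_j\in\{-1,1\}$.

**The two graphs.** Use the base nodes $0,1,2,3$ and no scaling operations. Build a core with inputs $x_0,\dots,x_m$ and one output link for each of the polynomials
$$x_0,\qquad x_j^2-x_0^2\quad(1\le j\le m),\qquad \sum_{j=1}^m a_jx_j.$$
Each square uses one multiplication, and the last polynomial uses only additions. Put a pinned anchor on every port, and let $G$ be the graph of this system. Lemma 4 applies unchanged, and the proof of Lemma 5 applies to each output.

Let $Z$ consist of all core links except the output link for $x_0$. Let $H$ be the graph of the system with the same base nodes and leaves, empty supports, no pins, and link set $Z$. The graph $H$ is bow-free, and only the four base nodes have children in either graph. By Lemma 2,
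$$\mathcal M(H)=\{\Sigma\in\mathrm{PD}:\ c_{ij}=0\text{ for all }ij\in Z\}.$$

**A partition implies inclusion.** Take $\Sigma\in\mathcal M(H)$ with nonzero anchor data. After normalization, the core computes its outputs without error. Its equations prescribe $x_0$ and require the other outputs to vanish. Multiplying the signs of a partition by $x_0$ gives a solution, so $\Sigma\in\mathcal M(G)$. In the coordinates from the proof of Lemma 2, these matrices are dense in $\mathcal M(H)$. Hence every equality constraint of $G$ holds on $\mathcal M(H)$.

**Inclusion implies a partition.** Choose $\Sigma^*\in\mathcal M(H)$ with all anchor data equal to one and with datum $-1$ on the output link for $x_0$. By assumption, $\Sigma^*$ lies in the Zariski closure of $\mathcal M(G)$.

Since $G$ is acyclic, its parametrization is polynomial. The image of the complex parameter space is constructible by Chevalley's theorem, so its Zariski closure equals its Euclidean closure. There are therefore complex parameters whose matrices $\Sigma^{(r)}$ converge to $\Sigma^*$.

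Near $\Sigma^*$, Gram–Schmidt is defined and continuous for complex symmetric bilinear forms, using the principal square root. The identities in Lemmas 2, 4, and 5 remain valid there. For large $r$, we obtain complex solutions of the normalized core, with data converging to those of $\Sigma^*$. Their inputs satisfy
$$x_0=1+o(1),\qquad \big(x_j+o(1)\big)\big(x_j+o(1)\big)=1+o(1),\qquad \sum_j a_jx_j=o(1).$$
The middle relation shows that each $x_j$ is bounded and that $x_j^2\to1$. Along a subsequence, $(x_1,\dots,x_m)$ converges to a sign vector with $\sum_j a_jx_j=0$. This is a partition. ∎
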